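# ON THE SECULAR EQUATION AND THE CONVERGENCE OF THE NEWTON ITERATION TO SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniformly convex function $V$, the undamped Newton iteration is known to converge globally if, for all $x,y$, the roots of the secular equation $\det(D^2V(x)-\lambda D^2V(y))=0$ satisfy $|\lambda-1|\le\delta<1$. We ask whether such a condition suffices for indefinite Hessians, and find that the answer depends on the Morse index. Let $V$ be a $C^2$ function on a Hilbert space, with Hessians that are invertible and uniformly bounded. If they have exactly one negative, or exactly one positive, direction, then the iteration converges from every starting point for $\delta\le\delta_0$. The constant $\delta_0>0$ is absolute. We do not compute it, but show that it cannot exceed $1/2$. If there are at least two directions of each sign, the iteration can cycle however small $\delta>0$ is. For general $C^1$ maps with invertible and uniformly bounded Jacobians, $\delta\le1/9$ suffices in the plane, and no positive $\delta$ suffices in higher dimensions.

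## 1. Introduction and preliminaries

We study the undamped Newton iteration

$$x_{k+1}=x_k-Df(x_k)^{-1}f(x_k) \tag{1}$$

for a $C^1$ map $f:X\to X$ on a real Hilbert space. The scalar product is written $x^Ty$, the adjoint $A^T$, and the spectral radius $\rho(A)$. Throughout, every $Df(x)$ is assumed to have a bounded inverse.

Veselić [10] proved that (1) converges globally if $f=DV$, the Hessians are uniformly positive definite, and $D^2V(x)\le K\,D^2V(y)$ for all $x,y$ with some $K<2$. He showed that the constant 2 is sharp. He also observed that in finite dimensions his condition confines the roots of the secular equation

$$\det\bigl(D^2V(x)-\lambda D^2V(y)\bigr)=0$$

to $[1/K,K]$. In this form it makes sense without positivity, although the roots may then be complex. For a set $\mathcal A$ of invertible operators we therefore put

$$\Delta(\mathcal A)=\sup_{A,B\in\mathcal A}\rho(A^{-1}B-I),\qquad \Delta(f)=\Delta(\{Df(x):x\in X\}). \tag{2}$$

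Like the iteration itself, $\Delta(f)$ is invariant under linear changes of the unknowns and of the equations. Veselić's condition is $\Delta(DV)<1$. Our question is this: *does a small value of $\Delta(DV)$ force global convergence to a saddle point?*

Let $n_+$ and $n_-$ be the dimensions of the positive and negative spectral subspaces of $D^2V(x)$. They do not depend on $x$, and $n_-$ is the Morse index. For functions with uniformly bounded Hessians we show that the answer is affirmative exactly when

$$\min(n_+,n_-)\le1 .$$

Thus the criterion extends from minima to mountain passes, with a bound independent of the dimension and of the size of the Hessians. It fails for all saddle points with $n_+,n_-\ge2$. In the case of index one we prove more: after one linear change of variables, all Hessians are within $O(\Delta(DV))$ in norm of $\operatorname{diag}(-1,I)$. This is an indefinite version of the diagonal dominance in [10, Example 2.2].

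The indefinite case is left open in [10]. Two other conditions are proposed there; they depend on the scalar product, and we do not treat them. Karimireddy, Stich and Jaggi [7] prove global convergence of damped Newton steps for convex functions with multiplicatively stable Hessians, and they too leave the non-convex case open. The classical theorems [8], including the affine invariant ones [4], assume bounds in a given norm. We know of no earlier global convergence theorem for saddle points in which the variation of the Hessian is controlled by eigenvalues alone. The question resembles the Markus–Yamabe problem on global stability, whose answer is positive in the plane and negative in dimension three (see [3], [5]). Section 4 gives the same division for Newton's method without a potential.

A norm bound would settle the matter at once. Suppose that in some equivalent norm

$$\|I-Df(y)^{-1}Df(x)\|\le\theta<1\qquad\text{for all }x,y. \tag{3}$$

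Then each map $x\mapsto x-Df(y)^{-1}f(x)$ is a $\theta$-contraction whose fixed points are the zeros of $f$. Hence $f$ has a unique zero $x^*$, and the choice $y=x_k$ gives $\|x_{k+1}-x^*\|\le\theta\|x_k-x^*\|$.

The difficulty is that (2) provides a different norm for each pair $x,y$. Common norms are governed by the joint spectral radius [9], and its general spectral estimates involve products whose length depends on the dimension [1]. For isometries of hyperbolic spaces, on the other hand, products of two elements suffice [2, Theorem 1.4]. This suggests looking at index one, where the underlying geometry is hyperbolic. Our proof does not use that theorem, and it depends essentially on the connectedness of the set of Hessians. The spaces $\mathcal N_e$ below correspond to the extremal spaces of nilpotent self-adjoint matrices of Witt index one in [11]. We have to deal with connected sets and small spectra in place of linear spaces and zero spectra.

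## 2. Newton iteration for a function $V$ of Morse index one

Fix a unit vector $e_0\in X$ and put $J=I-2e_0e_0^T$.

**Theorem 2.1.** *There are absolute constants $\delta_0>0$ and $C$, with $C\delta_0<1/3$, such that the following holds. Let $V\in C^2(X)$ have invertible Hessians of Morse index one, with $\sup_x\|D^2V(x)\|<\infty$. Suppose that $\Delta(DV)\le\delta$, where $0<\delta\le\delta_0$. Then*

(i) *there is an invertible operator $L$ such that $\|L^TD^2V(x)L-J\|\le C\delta$ for all $x$;*

(ii) *$V$ has a unique critical point $x^*$, and for every starting point the iteration (1) with $f=DV$ satisfies*

$$\|L^{-1}(x_{k+1}-x^*)\|\le\frac{2C\delta}{1-C\delta}\,\|L^{-1}(x_k-x^*)\|.$$

The case $n_+=1$ follows on replacing $V$ by $-V$. The case $\dim X=1$ is trivial, so let $\dim X\ge2$.

We first introduce some notation. Let $G$ be the group of invertible operators $g$ with $g^TJg=J$. For a unit vector $e\perp e_0$ put

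$$p=\frac{e_0+e}{\sqrt2},\qquad \bar p=\frac{e_0-e}{\sqrt2},\qquad E=\{e_0,e\}^\perp .$$

Let $P_1,P_0,P_{-1}$ be the orthogonal projections onto $\mathbb Rp$, $E$, $\mathbb R\bar p$. Then $J=P_0-p\bar p^T-\bar pp^T$, so the *boosts*

$$b_e(\tau)=\tau^{-1}P_1+P_0+\tau P_{-1},\qquad \tau\ge1,$$

belong to $G$. Every $g\in G$ has the form $b_e(\tau)U$ with $U$ orthogonal. Indeed, we can choose the boost so that $b_e(\tau)e_0=\pm ge_0$, and an element of $G$ that maps $e_0$ to $\pm e_0$ is orthogonal. In particular $\|g\|=\|g^{-1}\|=\tau$.

For a symmetric operator $S$ and $-2\le j\le2$ put

$$S_j=\sum_{i+k=j}P_iSP_k,\qquad d_e(S)=\|S_0+S_{-1}+S_{-2}\|.$$

The blocks of $S_j$ lie in distinct rows and columns, so $\|S_j\|\le\|S\|$. Writing $S^\tau=b_e(\tau)Sb_e(\tau)$, we have $(S^\tau)_j=\tau^{-j}S_j$. For $1\le\tau\le\tau'$ this gives

$$\|S^\tau\|\le\frac2\tau\|S\|+\tau^2d_e(S), \tag{4}$$

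$$\|S^\tau\|\le\frac2\tau\|S\|+3\|S^{\tau'}\|,\qquad d_e(S)\le3\|S^{\tau'}\|. \tag{5}$$

The seminorm $d_e$ vanishes exactly on the linear space

$$\mathcal N_e=\{pu^T+up^T:\ u\perp\bar p\}.$$

The union of these spaces is the cone

$$\mathcal N=\{vu^T+uv^T:\ v^TJv=v^TJu=0\}.$$

Its elements have rank at most two. In finite dimensions it is closed, since $e$ runs over a compact set.

**Lemma 2.2.** *Let $\mathcal S$ be a set of symmetric operators. Suppose that $\|JS\|\le r$ for all $S\in\mathcal S$, in the operator norm of some equivalent scalar product. Then there is $g\in G$ with $\|g^TSg\|\le r$ for all $S\in\mathcal S$.*

*Proof.* Write the equivalent norm as $\|L^{-1}x\|$, and put $\tilde J=L^TJL$, $\tilde S=L^TSL$. Then $\|\tilde J^{-1}\tilde S\|\le r$. Let $g_1=L|\tilde J|^{-1/2}$. The symmetric operator $g_1^TSg_1$ is similar to

$$|\tilde J|^{-1}\tilde S=(\operatorname{sign}\tilde J)\,\tilde J^{-1}\tilde S,$$

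so its norm is at most $r$. Also $g_1^TJg_1=\operatorname{sign}\tilde J=I-2vv^T$ for a unit vector $v$. Take $g=g_1U$, where $U$ is orthogonal and $Ue_0=v$. Q.E.D.

If $\rho(JS)\le\delta$ with $\delta>0$, then $JS$ has norm at most $2\delta$ with respect to the Hilbert norm $\bigl(\sum_{k\ge0}(2\delta)^{-2k}\|(JS)^kx\|^2\bigr)^{1/2}$. Lemma 2.2 and (5) therefore show that

$$\rho(JS)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(S,\mathcal N)\le6\delta. \tag{6}$$

So differences of nearby Hessians lie close to $\mathcal N$. We have to show that they lie close to a single $\mathcal N_e$. The next lemma describes the triangles with sides in $\mathcal N$ that are not contained in one such space.

**Lemma 2.3.** *Let $\dim X\ge3$ and $0\ne Z\in\mathcal N_e$. There is a linear functional $\phi$ on symmetric operators, with $\phi(Z)=1$, such that every $T\in\mathcal N\setminus\mathcal N_e$ with $T-Z\in\mathcal N$ has the following properties:*

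(a) *$\phi(T)=1/2$;*

(b) *$Z$ is the only non-zero element of $\mathcal N_e$ whose difference with $T$ lies in $\mathcal N$.*

*The value $\phi(S)$ depends only on the compression of $S$ to the span of $e_0$, $e$ and the range of $Z$.*

*Proof.* For $x\in E$ put

$$\ell(x)=p+x+\tfrac12\|x\|^2\bar p,\qquad \hat S(x)=\ell(x)^TS\,\ell(x).$$

Write $Z=pu^T+up^T$ with $u=\alpha p+w_0$, $w_0\in E$. Then $\hat Z(x)=2(\alpha+w_0^Tx)$. Thus $\hat Z$ is affine, and it determines $Z$ within $\mathcal N_e$.

If $w_0=0$, put $\phi(S)=\hat S(0)/\hat Z(0)$. Otherwise let $x_\pm$ be the points of the line $\mathbb Rw_0$ at which $\hat Z=\pm1$, and put

$$\phi(S)=\tfrac12\bigl(\hat S(x_+)-\hat S(x_-)\bigr).$$

A vector $v$ with $v^TJv=0$ is a multiple either of $p$ or of $J\ell(q)$ for some $q\in E$. Moreover $\ell(q)^TJ\ell(x)=-\frac12\|x-q\|^2$. If $v=J\ell(q)$ and $v^TJu=0$, then the polynomial $u^T\ell(x)$ vanishes at $q$. Hence every $T\in\mathcal N\setminus\mathcal N_e$ satisfies

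$$\hat T(x)=\|x-q\|^2\bigl(a\|x-q\|^2+w^T(x-q)\bigr),\qquad (a,w)\ne(0,0), \tag{7}$$

with $q,w\in E$ and $a\in\mathbb R$. Fix one such representation of $T$.

Since $T-Z\in\mathcal N\setminus\mathcal N_e$, this operator has a representation (7) with data $q',a',w'$. We have $q'\ne q$, for otherwise the non-zero affine function $\hat Z$ would vanish to third order at $q$. Put

$$h=\tfrac12(q-q'),\qquad y=x-q+h.$$

Then $\hat T(x)=F(y)$, where $F(y)=\|y-h\|^2\bigl(a\|y-h\|^2+w^T(y-h)\bigr)$. The homogeneous parts of $F$ of degrees 4, 3 and 2 are

$$a\|y\|^4,\qquad \|y\|^2(w-4ah)^Ty,$$

$$a\bigl(4(h^Ty)^2+2\|h\|^2\|y\|^2\bigr)-(w^Th)\|y\|^2-2(h^Ty)(w^Ty).$$

Those for $T-Z$ are obtained by replacing $(a,w,h)$ with $(a',w',-h)$. They agree with those of $F$, because $\hat Z$ is affine. So $a'=a$ and $w-w'=8ah$, and the vector $m=w+w'$ satisfies

$$(m^Th)\|y\|^2+2(h^Ty)(m^Ty)=0\qquad\text{for all }y\in E.$$

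Taking $y=h$ gives $m^Th=0$, and then $m=0$. Hence $w=-w'=4ah$ and $a\ne0$. The polynomial belonging to $T-Z$ is therefore $F(-y)$, and

$$\hat Z(x)=F(y)-F(-y)=16a\|h\|^2\,h^Ty. \tag{8}$$

Since $h=w/(4a)$, the right-hand side is determined by $q,a,w$. This proves (b).

By (8), $w_0$ is a non-zero multiple of $h$. Let $y_\pm$ correspond to $x_\pm$. Then $h^Ty_-=-h^Ty_+$, and $y_+$, $y_-$ have the same component orthogonal to $h$. As $F(y)$ depends only on $\|y\|$ and $h^Ty$, we get $F(y_-)=F(-y_+)$. Now (8) gives $2\phi(T)=\hat Z(x_+)=1$. Q.E.D.

**Lemma 2.4.** *For every $\eta>0$ there is $\varepsilon>0$, independent of $X$, with the following property. Let $\mathcal T$ be a connected set of symmetric operators such that $0\in\mathcal T$, $\sup_{T\in\mathcal T}\|T\|=1$ and*

$$\operatorname{dist}(T-T',\mathcal N)\le\varepsilon\qquad\text{for all }T,T'\in\mathcal T.$$

*Then there is $e$ such that $d_e(T)\le\eta$ for all $T\in\mathcal T$.*

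*Proof.* Suppose that this fails for some $\eta$, for sets $\mathcal T_k$ on spaces $X_k$ and numbers $\varepsilon_k\to0$. Choose $Z_k\in\mathcal T_k$ with $\|Z_k\|\ge1/2$. Choose a vector $e\in X_k$ and $Z_k'\in\mathcal N_e$ with $\|Z_k-Z_k'\|\le2\varepsilon_k$. By assumption there is $T_k\in\mathcal T_k$ with $d_e(T_k)>\eta$.

Enlarging $X_k$, and extending the operators of $\mathcal T_k$ by zero, changes none of these properties. We may therefore identify subspaces of all the $X_k$ with fixed spaces $\mathbb R^3\subset\mathbb R^{13}$, in such a way that $e_0,e\in\mathbb R^3$ do not depend on $k$ and the range of $Z_k'$ lies in $\mathbb R^3$. Along a subsequence, $Z_k'\to Z\in\mathcal N_e\setminus\{0\}$.

Let $\phi$ be the functional of Lemma 2.3 for $Z$. It depends only on compressions to $\mathbb R^3$, so $\phi(Z_k)\to1$. Since $\mathcal T_k$ is connected and contains $0$, for large $k$ there is $W_k\in\mathcal T_k$ with $\phi(W_k)=1/4$.

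Approximate each of the five operators

$$W_k,\quad T_k,\quad W_k-Z_k,\quad T_k-Z_k,\quad T_k-W_k$$

within $2\varepsilon_k$ by an element of $\mathcal N$. The approximants have rank at most two. After an orthogonal transformation of $X_k$ fixing $\mathbb R^3$ pointwise, their ranges lie in $\mathbb R^{13}$. Such a transformation preserves $J$, $\mathcal N$, $d_e$ and $\phi$.

Passing to a further subsequence, we obtain operators $W,T$ on $\mathbb R^{13}$ with

$$W,\ T,\ W-Z,\ T-Z,\ T-W\in\mathcal N,\qquad \phi(W)=\tfrac14,\qquad d_e(T)\ge\eta.$$

Lemma 2.3(a) forces $W\in\mathcal N_e$, and the value of $\phi$ shows that $W\ne0$ and $W\neq Z$. Since $T\notin\mathcal N_e$, this contradicts Lemma 2.3(b). Q.E.D.

*Proof of Theorem 2.1.* Take $\varepsilon\le1$ from Lemma 2.4 for $\eta=1/256$, and set

$$r_0=\varepsilon/10,\qquad C_1=12/\varepsilon,\qquad C=3C_1+3,\qquad \delta_0=r_0/C.$$

After a linear change of variables, $D^2V(0)=J$. Let $\mathcal A$ be the set of Hessians, and choose $M\ge1$ with $\|A-J\|\le M$ on $\mathcal A$.

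*Step 1: sets of small norm.* Let $\mathcal B$ be a connected set of symmetric operators with

$$J\in\mathcal B,\qquad R:=\sup_{B\in\mathcal B}\|B-J\|\le r_0,\qquad \Delta(\mathcal B)\le\delta.$$

We claim that some $g\in G$ satisfies $\|g^T(B-J)g\|\le C_1\delta$ for all $B\in\mathcal B$.

Suppose that $R>C_1\delta$, and let $A,B\in\mathcal B$. Define $\Gamma=(I+J(A-J))^{1/2}$ by the binomial series. Then $\Gamma^TJ=J\Gamma$, so $\Gamma^TJ\Gamma=A$. Also

$$\|\Gamma^{-1}-I\|\le(1-R)^{-1/2}-1\le R.$$

For $S=(\Gamma^{-1})^T(B-A)\Gamma^{-1}$ we have $A^{-1}B-I=\Gamma^{-1}JS\,\Gamma$, and hence $\rho(JS)\le\delta$. Furthermore $\|S-(B-A)\|\le2R(2R+R^2)\le5R^2$. By (6),

$$\operatorname{dist}(B-A,\mathcal N)\le6\delta+5R^2\le\varepsilon R.$$

Lemma 2.4, applied to $(\mathcal B-J)/R$, gives $e$ with $d_e(B-J)\le R/256$ on $\mathcal B$. By (4), the boost $b=b_e(8)$ satisfies

$$\|b(B-J)b\|\le R/4+R/4=R/2.$$

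The set $b\mathcal Bb$ satisfies the same assumptions as $\mathcal B$. Finitely many repetitions prove the claim.

*Step 2: paths.* Let $H:[0,1]\to\mathcal A$ be continuous with $H(0)=J$. Put $\tau=M/\delta$ and

$$R(s)=\inf_{g\in G,\ \|g\|\le\tau}\ \max_{0\le t\le s}\|g^T(H(t)-J)g\|.$$

This is the infimum of an equicontinuous family of functions of $s$. So $R$ is continuous, and $R(0)=0$.

If $R(s)<r_0$, Step 1 applies to $g^TH([0,s])g$ for a suitable $g$. It yields $g'=b_e(\tau')U\in G$ with

$$\|g'^T(H(t)-J)g'\|\le C_1\delta\qquad(0\le t\le s).$$

If $\tau'>\tau$, replace $g'$ by $b_e(\tau)$ and use (5). In either case

$$R(s)\le 2M/\tau+3C_1\delta=(C-1)\delta<r_0.$$

Thus $R$ takes no value in the non-empty interval $((C-1)\delta,r_0)$. By continuity, $R(1)<C\delta$.

*Step 3: all Hessians.* Every finite subset of $\mathcal A$ lies on a path as in Step 2. So there is $g\in G$, with $\|g\|=\|g^{-1}\|\le\tau$, such that $\|g^T(A-J)g\|\le C\delta$ on this subset. Put $N_A=J(A-J)$. Since $g^{-1}N_Ag=Jg^T(A-J)g$, the operator $Q=(gg^T)^{-1}$ satisfies

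$$\tau^{-2}I\le Q\le\tau^2I,\qquad N_A^TQN_A\le(C\delta)^2Q \tag{9}$$

for each $A$ in the subset.

For fixed $A$, the symmetric solutions $Q$ of (9) form a compact set in the weak operator topology. We have just shown that these sets have the finite intersection property. Hence one $Q$ satisfies (9) for all $A\in\mathcal A$. Lemma 2.2, applied to the scalar product $x^TQy$, now gives (i).

In the coordinates given by $L$, any two Hessians have the form $J+S$ and $J+S'$ with $\|S\|,\|S'\|\le C\delta$. Then

$$\|I-(J+S)^{-1}(J+S')\|\le\frac{2C\delta}{1-C\delta}<1,$$

and (ii) follows from (3). Q.E.D.

**Remark 2.1.** The proof of (i) uses only that $\mathcal A$ is bounded and path connected, and it is false for disconnected sets. In $\mathbb R^3$, let $\mathbf 1=e_1+e_2+e_3$ and

$$A_i=I-\mathbf 1\mathbf 1^T-e_ie_i^T,\qquad i=1,2,3.$$

These matrices have index one, and $\det(A_i-\lambda A_j)=-(1-\lambda)^3$. So $\Delta=0$. If (i) held for every small $\delta$, then $(\det L)^2\to1$ and $L^T(2A_1-A_2-A_3)L\to0$ as $\delta\to0$. This is impossible, because $\det(2A_1-A_2-A_3)=-2$.

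In the definite case, boundedness of the Hessians follows from $\Delta(DV)<\infty$. For index one it has to be assumed.

**Example 2.1.** For small $\mu>0$ let $\zeta(u)=u+\mu(\sqrt{1+u^2}-1)$. By strict convexity, the Newton iterates $u_k$ for $\zeta$ with $u_1=1$ decrease strictly. Let $\psi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to the identity near $0$. Choose smooth functions $\chi_k$ with

$$|\chi_k|\le\mu,\qquad\chi_k(u_k)=0,\qquad\chi_k'(u_k)=\frac{k+1}{u_k-u_{k+1}},$$

and put

$$V(u,y,v)=v\,\zeta(u)+\tfrac12y^2+\sum_{k\ge1}\chi_k(u)\psi(y-k).$$

The Hessian is anti-triangular, with antidiagonal $(\zeta',V_{yy},\zeta')=(1,1,1)+O(\mu)$. So it has index one, and $\Delta(DV)=O(\mu)$. Its last two rows show that a Newton step takes $(u,y)=(u_k,k)$ to $(u_{k+1},k+1)$, whatever $v$ is. The iteration diverges.

## 3. The case of a general saddle point

Our counterexamples come from inserting prescribed derivatives into a linear map. The tool is a cut-off that varies slowly on a logarithmic scale, a classical device found for instance in John's spiral maps [6].

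**Lemma 3.1.** *Let $a_1,\dots,a_m\in X$ be distinct. Let $H_1,\dots,H_m$ be polygonal paths of invertible operators, parametrized by $[0,1]$, with $H_i(0)=B$, and let $\mathcal A$ be the union of their ranges. For every $\delta>\Delta(\mathcal A)$ there is a $C^\infty$ map $f$ with invertible, uniformly bounded derivatives such that*

- *$f(x)=Bx$ outside a bounded set, and $\Delta(f)\le\delta$;*
- *the Newton step maps a neighbourhood of $a_i$ to the point $a_i-H_i(1)^{-1}Ba_i$.*

*If $\mathcal A$ consists of symmetric operators, $f$ can be chosen to be a gradient.*

*Proof.* Reparametrize $H_i$ so that it is smooth on $\mathbb R$ and constant on $(-\infty,0]$ and on $[1,\infty)$. Take disjoint closed balls of radius $r$ about the $a_i$, and let $f(x)=Bx$ outside them. In the $i$-th ball write $z=x-a_i$ and $t=\mu\log(r/\|z\|)$, with $\mu>0$ small. Put

$$f(x)=Bx+(H_i(t)-B)z.$$

In the symmetric case take instead $f=DV$, where

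$$V(x)=\tfrac12x^TBx+\tfrac12z^T(H_i(t)-B)z.$$

In both cases $f(x)=Ba_i+H_i(1)z$ near $a_i$, which gives the stated Newton step.

Since $\|Dt\|=\mu/\|z\|$ and $\|D^2t\|=\mu/\|z\|^2$, we have $Df(x)=H_i(t)+O(\mu)$ uniformly in the ball. The set $\mathcal A$ is compact and the spectral radius is upper semicontinuous. So for small $\mu$ all derivatives are invertible and $\Delta(f)\le\delta$. Q.E.D.

**Theorem 3.2.** *Let $X$ be the orthogonal sum of subspaces of dimensions $n_+\ge2$ and $n_-\ge2$, and let $\delta>0$. There is $V\in C^\infty(X)$ with invertible, uniformly bounded Hessians of inertia $(n_+,n_-)$ such that $\Delta(DV)\le\delta$, and such that the Newton iteration enters a cycle of period three from a non-empty open set of starting points.*

*Proof.* In $\mathbb R^4$ define $B$ by $Be_i=e_{5-i}$. It has inertia $(2,2)$. Put

$$S_1=e_1e_3^T+e_3e_1^T,\qquad S_2=e_2e_2^T,\qquad S_3=e_3e_4^T+e_4e_3^T.$$

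The matrices $N_i=B^{-1}S_i$ are

$$N_1=e_2e_1^T+e_4e_3^T,\qquad N_2=e_3e_2^T,\qquad N_3=e_1e_3^T+e_2e_4^T,$$

and $N_i^2=0$. Any two of them become strictly lower triangular after reordering the basis. The orders are

- $(1,2,3,4)$ for $N_1,N_2$;
- $(4,2,3,1)$ for $N_2,N_3$;
- $(3,1,4,2)$ for $N_1,N_3$.

Hence, for $H_i(t)=B+tS_i$, every matrix

$$H_i(s)^{-1}H_j(t)=(I+sN_i)^{-1}(I+tN_j)$$

is unipotent, and $\Delta(\mathcal A)=0$. Apply Lemma 3.1 with $a_i=e_i$ for $i=1,2,3$. The Newton step maps a neighbourhood of $e_i$ to

$$e_i-(I+N_i)^{-1}e_i=N_ie_i.$$

This is the cycle $e_1\to e_2\to e_3\to e_1$. For larger $n_\pm$, add to $B$ a direct summand $I\oplus(-I)$ of the required inertia, and extend the $S_i$ by zero. Q.E.D.

Together with the definite case [10], Theorems 2.1 and 3.2 answer our question.

**Corollary 3.3.** *Fix an inertia $(n_+,n_-)$, and consider the $C^2$ functions with invertible, uniformly bounded Hessians of this inertia. There is $\delta>0$ such that $\Delta(DV)\le\delta$ implies global convergence of the Newton iteration throughout this class if and only if $\min(n_+,n_-)\le1$.*

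Even for index one, the bound $\Delta(DV)<1$ of the convex case is not sufficient.

**Example 3.1.** In $\mathbb R^2$ let $P=e_1e_2^T+e_2e_1^T$ and $B=\frac32P$. Let $H_i$ run along a segment from $B$ to $P$, and then along a segment to $P+\frac12e_ie_i^T$.

The secular roots of a pair from $\mathcal A$ lie in $[2/3,3/2]$, except possibly for the pairs $P+se_1e_1^T$, $P+te_2e_2^T$ with $0\le s,t\le1/2$. For these pairs the equation is

$$(1-\lambda)^2+st\lambda=0,$$

so $|\lambda|=1$ and $|\lambda-1|=\sqrt{st}\le1/2$. Thus $\Delta(\mathcal A)=1/2$.

For $a_1=(-2,1)^T$ and $a_2=(1,-2)^T$ one finds

$$a_1-H_1(1)^{-1}Ba_1=a_2,\qquad a_2-H_2(1)^{-1}Ba_2=a_1.$$

By Lemma 3.1, for every $\delta>1/2$ there is a smooth function of index one, with bounded Hessians and $\Delta(DV)\le\delta$, whose Newton iteration has a cycle of period two. Adding squares of further variables gives such an example in every dimension above two as well.

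## 4. The case of an equation without a potential

When $f$ need not be a gradient, the dimension takes over the role of the index. In the plane we obtain an explicit constant, which applies in particular to planar saddle points.

**Theorem 4.1.** (i) *Let $f\in C^1(\mathbb R^2,\mathbb R^2)$ have invertible, uniformly bounded Jacobians, and let $\Delta(f)\le1/9$. Then $f$ has a unique zero, and (1) converges to it from every starting point.*

(ii) *If $\dim X\ge3$ and $\delta>0$, there is a smooth $f$ with invertible, uniformly bounded derivatives and $\Delta(f)\le\delta$ for which (1) has a cycle of period three.*

*Proof.* (i) Put $\delta=1/9$. Multiplying $f$ by a constant matrix, we may assume that $Df(0)=I$. All Jacobians then have positive determinant. Write each of them as $A=c_AU_A$ with $c_A>0$ and $\det U_A=1$.

Let $\lambda_1,\lambda_2$ be the eigenvalues of $A^{-1}B$, for two Jacobians $A,B$. They and their reciprocals lie in the disc $|\lambda-1|\le\delta$. Hence $|c_B/c_A-1|\le\delta$. We also claim that

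$$|\operatorname{tr}(U_A^{-1}U_B)-2|\le\delta^2. \tag{10}$$

If the eigenvalues are real, the trace is $\nu+1/\nu$ with $1\le\nu\le1+\delta$, and (10) follows. If they are $re^{\pm i\vartheta}$, the trace is $2\cos\vartheta$, and

$$2-2\cos\vartheta\le r+r^{-1}-2\cos\vartheta=|\lambda_1-1|\,|\lambda_1^{-1}-1|\le\delta^2.$$

Write $U_A=\alpha_AI+T_A$ with $\operatorname{tr}T_A=0$, so that $U_A^{-1}=\alpha_AI-T_A$. Put $\langle T,T'\rangle=\frac12\operatorname{tr}(TT')$. Then

$$\tfrac12\operatorname{tr}(U_A^{-1}U_B)=\alpha_A\alpha_B-\langle T_A,T_B\rangle .$$

From (10) we obtain $|\alpha_A-1|\le\delta^2/2$, and then

$$\langle T_A,T_A\rangle=\alpha_A^2-1\le\delta^2+\tfrac14\delta^4,\qquad |\langle T_A,T_B\rangle|\le\gamma^2:=\tfrac32\delta^2+\tfrac14\delta^4 .$$

Here $\gamma<\beta:=0.137$.

For a traceless matrix $\Omega$ with $\langle\Omega,\Omega\rangle=-1$, put $m(\Omega)=\sup_A|\langle T_A,\Omega\rangle|$. This is finite because the Jacobians are bounded. Suppose that $m=m(\Omega)>\beta$. Choose $T$ in the closure of $\{\pm T_A\}$ with $\langle T,\Omega\rangle=-m$. For small $s>0$ the matrix $\Omega'=\Omega+(s/m)T$ satisfies

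$$-\langle\Omega',\Omega'\rangle\ge1+2s-s^2,\qquad |\langle T_A,\Omega'\rangle|\le m\,(1+s\gamma^2/\beta^2).$$

Replacing $\Omega$ by the normalized $\Omega'$ therefore multiplies $m$ by at most

$$\frac{1+s\gamma^2/\beta^2}{\sqrt{1+2s-s^2}}.$$

For a small fixed $s$ this factor is less than one. After finitely many steps, $m(\Omega)\le\beta$.

Since $\Omega^2=-I$, there is a basis in which $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In this basis

$$T_A=\begin{pmatrix}a&b+\omega\\ b-\omega&-a\end{pmatrix},\qquad|\omega|\le\beta,\qquad a^2+b^2=\langle T_A,T_A\rangle+\omega^2 .$$

In the corresponding Euclidean norm,

$$\|U_A^{\pm1}-I\|\le\tfrac12\delta^2+\beta+\sqrt{\delta^2+\tfrac14\delta^4+\beta^2}<0.32,$$

and so

$$\|A^{-1}B-I\|\le\delta+(1+\delta)(1.32^2-1)<0.94.$$

This is (3).

(ii) Take orthonormal vectors $e_1,e_2,e_3$, with indices modulo three. Apply Lemma 3.1 with $B=I$, $a_i=e_i$ and $H_i(t)=I+te_{i+1}e_i^T$. Any two of the operators $e_{i+1}e_i^T$ are strictly triangular in a common order, so $\Delta(\mathcal A)=0$. The Newton step takes $e_i$ to $e_{i+1}$. Q.E.D.

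By Theorem 4.1 and Example 3.1, the best constant in the plane lies between $1/9$ and $1/2$. For index one in arbitrary dimension, the compactness argument of Lemma 2.4 gives no numerical value of $\delta_0$, and finding one remains open. The cut-off in Lemma 3.1 may also produce non-real secular roots. We do not know whether Theorem 3.2 remains true if all roots are required to be real.
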